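# Design-free density forecasting with large variance matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how much the assumption of normality is worth when a mean and a variance matrix have to be learned from the data. The criterion is regret: the expected logarithmic loss of $n$ successive density forecasts, minus that of the normal forecast based on the true moments. For every forecasting rule, we prove that there is a design-free counterpart. Under any i.i.d. law with a finite nonsingular variance matrix, its regret is at most $1+5/\sqrt n+11/n$ times that of the original rule under the normal law with the same moments, plus an arbitrarily small constant. This holds in every dimension $k$, for all means and variance matrices at once. The order $n^{-1/2}$ cannot be improved uniformly in $k$. For eigenvalues bounded away from zero and infinity, we identify the design-free minimax regret, up to $O(k\sqrt n)$, with the cumulated loss of a split-sample estimator under normality. The design-free rule comes from a minimax theorem and is not explicit. In general, its forecasts cannot be normal.

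**Keywords:** Variance matrices, density forecasts, Stein's loss, least favourable distribution, maximum entropy, sample splitting.

## 1 Introduction

A variance matrix is usually estimated in order to say something about observations that have not yet been seen. When its dimension $k$ is comparable to the sample size $n$, the cost of learning it is a first-order part of the forecasting loss. Abadir, Distaso, and Žikeš (2014) called for methods that are *design-free*, assuming neither a distribution for the data nor a structure for the matrix. They proposed to orthogonalize one subsample with the eigenvectors of another. They also noted that loss criteria for the inverse matrix had been optimized only in special cases, such as normality. This leaves a basic question: how much must be lost by giving up the distributional assumption?

A first body of work obtains exact limits from random matrix theory. Ledoit and Péché (2011) and Ledoit and Wolf (2012) find the best correction of the sample eigenvalues, and Lam (2016) shows that a variant of the split-sample estimator attains it. These results take the data to be linear transformations of independent variates. Lamrani, Bongiorno, and Potters (2025) and Lamrani, Collins, and Bouchaud (2025) calculate the error of sample splitting under normal and rotation-invariant noise. The optimal performance is thus known within particular models.

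A second body of work studies logarithmic loss under misspecification; see Takeuchi and Barron (1998), Mourtada and Gaïffas (2022), and Vituri and Feder (2026). Closest to us are Feder and Polyanskiy (2021), who ask whether arbitrary i.i.d. data are harder to forecast than data from the model. For a normal location model with known variance, fixed dimension, and a compact set of means with positive volume, they show that the two minimax regrets differ by $o(1)$. Their explanation is that a regret of $o(n)$ confines the least favourable law to a shrinking neighbourhood of the model. This reasoning is not available for large variance matrices, where the regret can be of order $nk$.

A third approach bounds the loss separately for each possible sample, using the normalized likelihood of Shtarkov (1987) or Bayesian mixtures as in Barron (1998). It needs no distributional assumption, but we will see that it does not in general recover the performance available under normality.

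In this paper, we show that this performance can be recovered. Any function of the mean and variance that is attainable as a regret under normality is also attainable, up to a factor $1+O(n^{-1/2})$ and an arbitrarily small constant, under all i.i.d. laws with those moments. The factor does not depend on the dimension or the condition number, and no moment beyond the second is needed. An example in very high dimension shows that its order is exact.

The result applies to every family of variance matrices, whether sparse, banded, factor-driven, or unrestricted. It also preserves any adaptation to an unknown structure that is possible under normality, and it extends to conditionally homoskedastic martingale differences. It is an existence result about density forecasts over a known horizon. It does not say that the matrix itself can be estimated equally well under all distributions, which is false.

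Section 2 states the main results. Section 3 evaluates the minimax regret when the eigenvectors are unrestricted, and makes comparisons with existing methods. Section 4 concludes. All proofs are in the Appendix.

## 2 The design-free rule

We first define the criterion and explain the argument. We then give a baseline inequality for random moments, followed by the general result and its converse.

### 2.1 The setup and the main idea behind the replacement argument

Let $X:=(x_1,\ldots,x_n)'$ be $n\times k$, and let $\theta:=(\mu,\Sigma)$ with $\Sigma$ positive definite. Write $\mathcal P(\theta)$ for the set of laws of $X$ such that

$$\mathrm E(x_i\mid x_1,\ldots,x_{i-1})=\mu,\qquad \operatorname{var}(x_i\mid x_1,\ldots,x_{i-1})\le\Sigma\qquad(i=1,\ldots,n),\tag{1}$$

in the positive semidefinite order. This set contains every i.i.d. law with moments $\theta$, including discrete ones. The density of a normal i.i.d. sample with these moments is denoted by $\phi_\theta$.

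A forecasting rule issues a density for each $x_i$ given the past. We identify the rule with the product $q$ of these forecasts, a Borel density on $\mathbb R^{nk}$ with values in $[0,\infty]$. Its regret under $\mathbb P\in\mathcal P(\theta)$ is

$$\mathrm R(q;\mathbb P,\theta):=\mathrm E_{\mathbb P}(-\log q(X))-\frac n2\log\det(2\pi e\Sigma),\tag{2}$$

taken to be $+\infty$ if the positive part of $-\log q$ is not integrable. When the variances in (1) equal $\Sigma$, this is $\mathrm E_{\mathbb P}\log(\phi_\theta/q)$. The benchmark is therefore the normal forecast with the true moments, and the regret can be negative for nonnormal data. Under normality, it is the Kullback–Leibler divergence

$$\mathrm R_N(q;\theta):=\mathrm{KL}(\phi_\theta\|q).$$

Suppose that the variances in (1) equal $\Sigma$ and that the rule issues normal forecasts, with estimated moments $\widehat\theta_i$. Then (2) becomes $\sum_i\mathrm E\,D(\theta,\widehat\theta_i)$, where

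$$2D(\theta,\widehat\theta):=\operatorname{tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)-k+(\widehat\mu-\mu)'\widehat\Sigma^{-1}(\widehat\mu-\mu).\tag{3}$$

This is Stein's loss for the precision matrix, plus a term for the mean.

Let $h$ denote differential entropy, with $h=-\infty$ for laws that have no density, and let $I$ denote mutual information. If $\theta$ is drawn from a prior, the smallest expected loss is $h(X)$. When the terms are finite,

$$h(X)=h(X\mid\theta)+I(\theta;X).$$

The classical maximum-entropy property says that normality maximizes the first term. A departure from normality can increase the second, and both changes can be of order $nk$. We need to show that the increase essentially never outweighs the decrease.

We replace the observations, one at a time, by normal ones having the same $\theta$. Given the other observations, the entropy of the one being removed is at most that of a normal law with its conditional variance. The one being inserted is conditionally a *mixture* of normals, so its entropy can fall short of this bound. We prove that it nevertheless reaches the corresponding bound computed after eleven more normal observations, whatever the prior and the dimension. The error in each replacement is then a difference of two terms of a monotone sequence. These differences telescope when we add a reserve of normal observations and average over its size.

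Several ingredients are borrowed. Replacement one observation at a time is Lindeberg's method; see Korada and Montanari (2011) for uses in information theory. Averaging over the number of revealed variables is the device of Montanari (2008) and Raghavendra and Tan (2012). The bound for mixtures uses the transformation of Rosenblatt (1952) and Knothe (1957), which Rioul (2017) applied to entropy inequalities. The passage from entropies to forecasting rules follows the duality of Topsøe (1979) and Grünwald and Dawid (2004).

### 2.2 The baseline inequality and its general version

**Proposition 1** *Let $\theta$ be random, with values in a compact set of pairs $(\mu,\Sigma)$ having $\Sigma$ positive definite. Given $\theta$, let $X$ have any law in $\mathcal P(\theta)$ and let $G$ have density $\phi_\theta$. Then, for all $n$ and $k$,*

$$h(X)\le h(G)+\left(\sqrt{\frac{22}{n}}+\frac{11}{n}\right)I(\theta;G).\tag{4}$$

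When $\theta$ is known, this is the classical inequality. Otherwise, the remainder is a vanishing fraction of the cost of learning $\theta$ from normal data. The shape of the law of $X$ may depend on $\theta$ in any way, and this freedom allows us to remove the prior. The next proposition is our main result.

**Proposition 2** *Let $\kappa_n:=1+5/\sqrt n+11/n$. For any $n$, $k$, $\delta>0$, and density $q$, there is a density $q^*$ such that*

$$\mathrm R(q^*;\mathbb P,\theta)\le\kappa_n\,\mathrm R_N(q;\theta)+\delta\tag{5}$$

*simultaneously for all $\theta$ and all $\mathbb P\in\mathcal P(\theta)$.*

The rule $q^*$ depends only on $q$ and $\delta$. Suppose, for example, that under normality $q$ has a small regret when $\Sigma$ is sparse and a moderate one otherwise. Then $q^*$ satisfies both bounds, up to (5), under every distribution.

For any nonempty set $\Theta$ of moments, define the normal and design-free minimax regrets

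$$\mathrm M_N(\Theta):=\inf_q\sup_{\theta\in\Theta}\mathrm R_N(q;\theta),\qquad \mathrm M(\Theta):=\inf_q\sup_{\theta\in\Theta}\sup_{\mathbb P\in\mathcal P(\theta)}\mathrm R(q;\mathbb P,\theta).$$

Letting $\delta\to0$ in (5) gives

$$\mathrm M_N(\Theta)\le\mathrm M(\Theta)\le\kappa_n\,\mathrm M_N(\Theta).\tag{6}$$

Normality is therefore asymptotically least favourable, however $k$ and $\Theta$ vary with $n$. For the location model in fixed dimension, the result of Feder and Polyanskiy (2021) is more precise, and it allows the true moments to lie outside the model. In (6), on the other hand, the dimension and the family are arbitrary.

We now show that the order of $\kappa_n-1$ is the right one.

**Proposition 3** *For every $n$ and every $0<\kappa<n/\mathrm E\min(\chi^2_n,n)$, there are a dimension $k$ and a finite set $\Theta$ such that*

$$\mathrm M(\Theta)>\kappa\,\mathrm M_N(\Theta)+1,$$

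*even if $\mathrm M$ is restricted to i.i.d. laws with moments exactly $\theta$. Furthermore,*

$$\frac{n}{\mathrm E\min(\chi_n^2,n)}\ge1+\frac1{\sqrt{\pi n}}.$$

In the example, one coordinate out of exponentially many has a large variance. Under normality, it sometimes produces a sample that is small enough to be forecast cheaply. A coordinate of nearly constant magnitude removes this possibility. The best factor in (5) that is valid in all dimensions thus lies between $1+(\pi n)^{-1/2}$ and $\kappa_n$.

## 3 Comparisons

Subsection 3.1 relates the design-free minimax regret to sample splitting. Subsection 3.2 shows that three standard constructions cannot deliver Proposition 2.

### 3.1 The split-sample estimator and the minimax regret

Let $\Lambda:=\operatorname{diag}(\lambda_1,\ldots,\lambda_k)$ contain the eigenvalues of $\Sigma$. Take a Wishart matrix with scale $\Lambda$ and $m\ge0$ degrees of freedom. Let $p_1,\ldots,p_k$ be its orthonormal eigenvectors, with the basis of its null space drawn uniformly at random. Define

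$$L_m(\Lambda):=\frac12\,\mathrm E\sum_{j=1}^k\log(p_j'\Lambda p_j)-\frac12\log\det\Lambda,\qquad A_n(\Lambda):=\sum_{m=0}^{n-1}L_m(\Lambda).\tag{7}$$

Thus $L_m$ is the expected loss $D$, under normality and with a known mean, of the infeasible estimator that keeps the sample eigenvectors and gives them the best eigenvalues.

The following rule is feasible. Let $r:=\lceil\sqrt n\rceil+2$, and forecast $\mathrm N(0,I_k)$ until $r+2$ observations are available. From then on, set aside the latest $r+1$ observations and compute the eigenvectors of the sample variance of the others. Use the observations set aside to estimate the mean and, with divisor $r$, the variance along each eigenvector. Issue the corresponding normal forecast.

This is the orthogonalization of Abadir, Distaso, and Žikeš (2014), in the version of Lam (2016) that retains the subsample's eigenvectors. A second subsample of square-root size also appears in Lamrani, Bongiorno, and Potters (2025). Let $\widetilde q$ be the resulting joint density, averaged over the random null-space bases.

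**Proposition 4** *There is a density $q^*$, depending only on $n$ and $k$, for which the following holds. Let $b\ge1$, $\|\mu\|^2\le bk$, and $1/b\le\lambda_j\le b$ for all $j$. Then, with positive constants $C_b,c_b$ depending only on $b$:*

1. *$\mathrm R_N(\widetilde q;\theta)\le A_n(\Lambda)+C_bk\sqrt n$;*
2. *$\mathrm R(q^*;\mathbb P,\theta)\le A_n(\Lambda)+C_bk\sqrt n$ for every $\mathbb P\in\mathcal P(\theta)$;*
3. *every density $q$, even one depending on $\mu$ and $\Lambda$, satisfies*
$$\sup_{O\text{ orthogonal}}\mathrm R_N(q;(\mu,O\Lambda O'))\ge A_n(\Lambda)-11k\log b;$$
4. *if $n\ge2$ and $1/b\le k/n\le b$, then $A_n(\Lambda)\ge c_b\,v\,nk$, where $v:=k^{-1}\sum_j(\lambda_j-\overline\lambda)^2$.*

When $k$ is proportional to $n$ and $v$ stays away from zero, the design-free minimax regret for given eigenvalues is therefore $A_n(\Lambda)(1+O(n^{-1/2}))$. One rule attains it without knowing the eigenvalues. Note that (7) is calculated under normality, even though the sample eigenvectors may behave very differently under $\mathbb P$.

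### 3.2 Comparison with existing methods

One might hope to obtain $q^*$ from a robust estimator of $\Sigma$, from a mixture of centred normal models, or from a bound valid for every sample. Each of these fails in general.

**Proposition 5**

1. *For any rule issuing normal forecasts, there is a fixed $\overline\theta$ such that, for every $\theta=(0,\Sigma)$, the supremum of its regret over i.i.d. laws with moments $\theta$ is at least $nD(\theta,\overline\theta)$.*
2. *Let $k=1$. There are densities $q_n$ with the following property. If densities $q_n^*$ depend only on $X'X$, and $\mathrm R(q_n^*;\mathbb P,\theta)\le\kappa\,\mathrm R_N(q_n;\theta)+o(1)$ uniformly over $\theta$ and i.i.d. laws with moments $\theta$, then $\kappa\ge1/(2\log\frac32)>1.23$.*
3. *Let $k=2n$ and $0<\tau<1$. Let $\Theta$ consist of all $(0,\Sigma)$ with $n$ eigenvalues $1+\tau$ and $n$ eigenvalues $1-\tau$. Then*
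$$\inf_q\sup_X\sup_{\theta\in\Theta}\log\frac{\phi_\theta(X)}{q(X)}=\frac{n^2}2\log\frac{1+\tau}{1-\tau},\qquad \mathrm M_N(\Theta)\le-\frac{n^2}2\log(1-\tau^2).$$

Part 1 says that, with only two moments, no estimator of $\Sigma$ inserted in a normal density has a better guarantee than a forecast that ignores the data. Part 2 shows that mixtures of centred normal models can lose a fixed factor. Related failures in finite-dimensional models are due to Grünwald and de Rooij (2005) and Feder and Polyanskiy (2021), respectively. In part 3, the ratio of the two regrets is unbounded as $\tau\to0$, whereas the ratio in (6) is at most $\kappa_n$.

## 4 Conclusion

Under expected cumulated logarithmic loss, dropping normality while keeping the first two moments costs at most a fraction $O(n^{-1/2})$ of the minimax regret. This holds for every dimension and every family of variance matrices, and the order is exact over all of them. For bounded spectra with unrestricted eigenvectors, the performance of sample splitting under normality is, up to $O(k\sqrt n)$, the best that can be guaranteed under all distributions.

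Two questions remain open. One is to find a computationally efficient rule satisfying part 2 of Proposition 4. The other is the exact value of the best factor in (5), for which Proposition 3 supplies the candidate $n/\mathrm E\min(\chi_n^2,n)$.

## Appendix: Proofs

We begin with the bound for normal mixtures.

**Lemma 1** *Let $\theta$ be random as in Proposition 1. Given $\theta$, let $g_0,\ldots,g_{11}$ be i.i.d. $\mathrm N(\mu,\Sigma)$. With $V:=\operatorname{var}(g_0\mid g_1,\ldots,g_{11})$,*

$$h(g_0)\ge\tfrac12\,\mathrm E\log\det(2\pi eV).$$

**Proof.** Let $\nu$ be the uniform law on the sphere $\{a\in\mathbb R^4:\sum_i a_i=\sum_i a_i^2=1\}$, and put $\xi_a:=\sum_{i=1}^4a_ig_i$. Given $\theta$, each $\xi_a$ is $\mathrm N(\mu,\Sigma)$. For a continuously differentiable $f:\mathbb R^k\to\mathbb R$, define

$$w_f:=\int\nabla f(\xi_a)\,\nu(\mathrm da),\qquad \ell_f:=\frac17\sum_{i=5}^{11}f(g_i)+w_f'(g_0-\overline g),\qquad \overline g:=\frac17\sum_{i=5}^{11}g_i.$$

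These definitions do not involve $\theta$. We claim that

$$\mathrm E(\ell_f^2\mid\theta)\le\mathrm E(f(g_0)^2\mid\theta).\tag{8}$$

Fix $\theta$ and suppose that the right side is finite. The construction commutes with affine changes of variable, because $\sum_ia_i=1$, so we may take $\theta=(0,I_k)$. Write the Hermite expansion as

$$f(x)=\alpha+\beta'x+f_*(x),\qquad f_*=\sum_{d\ge2}f_d,$$

and let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. The entries of $\nabla f_d$ have Hermite degree $d-1$, and $\mathrm E\|\nabla f_d\|^2=d\|f_d\|_2^2$. Mehler's formula therefore gives

$$\mathrm E\big(\nabla f_d(\xi_a)'\nabla f_e(\xi_{\widetilde a})\big)=1_{\{d=e\}}\,d\,(a'\widetilde a)^{d-1}\|f_d\|_2^2.$$

For independent draws $a,\widetilde a$ from $\nu$, we have $a'\widetilde a=\frac14+\frac34t$, where $t$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $t$ is uniform on $[-1,1]$. Hence $a'\widetilde a$ is uniform on $[-\frac12,1]$, and

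$$d\,\mathrm E(a'\widetilde a)^{d-1}=\tfrac23\big(1-(-\tfrac12)^d\big)\le\tfrac34\qquad(d\ge2).$$

For polynomial $f$, it follows that

$$\mathrm E\,w_{f_*}=0,\qquad \mathrm E\|w_{f_*}\|^2\le\tfrac34\|f_*\|_2^2.\tag{9}$$

For general $f$, the partial Hermite sums of $f_*$ converge in Gaussian $L^2$, so their gradients converge to $\nabla f_*$ as Schwartz distributions. Integration against $\nu$ is an average over the compact group of orthogonal transformations of $(g_1,\ldots,g_4)$ fixing $(1,1,1,1)'$, and it preserves this convergence. By (9), the averaged gradients are also Cauchy in Gaussian $L^2$. Their limit must then be $w_{f_*}$, so (9) continues to hold.

Now

$$\ell_f=\alpha+\beta'g_0+\frac17\sum_{i=5}^{11}f_*(g_i)+w_{f_*}'(g_0-\overline g).$$

The vector $w_{f_*}$ is centred and independent of $g_0,g_5,\ldots,g_{11}$, so the four terms are orthogonal. Thus

$$\mathrm E\,\ell_f^2\le\alpha^2+\|\beta\|^2+\left(\tfrac17+\tfrac87\cdot\tfrac34\right)\|f_*\|_2^2=\|f\|_2^2,$$

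which proves (8).

Return to random $\theta$, and let $p$ be the unconditional density of $g_0$. Let $F_j$ be the conditional distribution function, under $p$, of coordinate $j$ given the preceding coordinates. Put $T_j:=\Phi^{-1}(F_j)$, with $\Phi$ the standard normal distribution function. Then $T(g_0)\sim\mathrm N(0,I_k)$.

Because the prior has compact support, the marginal densities of $p$ are positive and smooth, and their logarithms grow at most quadratically. Hence $T$ is smooth, its Jacobian is lower triangular with positive diagonal, and each $\log\partial_jT_j(g_0)$ is integrable. The change of variables gives

$$h(g_0)=\frac k2\log(2\pi e)-\sum_j\mathrm E\log\partial_jT_j(g_0).\tag{10}$$

Let $W$ have rows $w_{T_j}'$ and let $\ell$ have entries $\ell_{T_j}$. The matrix $W$ is lower triangular with positive diagonal. Each $\xi_a$ has density $p$, so Jensen's inequality for the diagonal entries gives

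$$\mathrm E\log\det W\ge\sum_j\mathrm E\log\partial_jT_j(g_0).\tag{11}$$

Given $g_1,\ldots,g_{11}$, the vector $\ell$ is $Wg_0$ plus a constant. By (8),

$$k\ge\mathrm E\|\ell\|^2\ge\mathrm E\operatorname{tr}(WVW')\ge k+\mathrm E\log\det V+2\,\mathrm E\log\det W.$$

Combining this with (10) and (11) completes the proof. □

**Proof of Proposition 1.** We may assume that $h(X)>-\infty$. Given $(\theta,X)$, let $g_1,g_2,\ldots$ be i.i.d. $\mathrm N(\mu,\Sigma)$. Write $x^s:=(x_1,\ldots,x_s)$, define $g^t$ likewise, and put

$$\eta:=\tfrac12\mathrm E\log\det(2\pi e\Sigma),\qquad H(s,t):=h(x^s,g^t)-(s+t)\eta,$$

$$\gamma(s,t):=H(s,t+1)-H(s,t)=h(g_{t+1}\mid x^s,g^t)-\eta.$$

These quantities are finite, because second moments are bounded, $h(X)$ is finite, and $h(g^t\mid x^s)\ge t\eta$.

Conditioning reduces entropy and the $g_i$ are exchangeable. Hence $\gamma$ is nonnegative and nonincreasing in each argument. Writing $J:=I(\theta;G)$, we obtain

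$$J=H(0,n)=\sum_{t=0}^{n-1}\gamma(0,t),\qquad H(0,n+u)\le\left(1+\frac un\right)J,\qquad H(n,0)\le H(n,u).\tag{12}$$

Fix $s<n$ and $t\ge0$. Let $\mathcal F$ be generated by $(x^s,g^{t+11})$, and put

$$V:=\mathrm E(\Sigma\mid\mathcal F)+\operatorname{var}(\mu\mid\mathcal F).$$

This is the conditional variance of a further normal observation. Since the $g_i$ are independent of $X$ given $\theta$, condition (1) implies $\operatorname{var}(x_{s+1}\mid\mathcal F)\le V$. Therefore

$$h(x_{s+1}\mid\mathcal F)\le\tfrac12\mathrm E\log\det(2\pi eV)\le h(g_{t+1}\mid x^s,g^t).\tag{13}$$

The first inequality is the classical maximum-entropy bound. The second is Lemma 1, applied to the conditional law of $\theta$ given $(x^s,g^t)$. By the chain rule, (13) gives

$$H(s+1,t+11)\le H(s,t+12)+\gamma(s,t)-\gamma(s,t+11).\tag{14}$$

For an integer $u\ge0$, apply (14) with $t=t_s+u$, where $t_s:=n-1-s$. Summing over $s$ and using (12),

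$$H(n,0)\le\left(1+\frac{u+11}n\right)J+\sum_{s=0}^{n-1}\big[\gamma(s,t_s+u)-\gamma(s,t_s+u+11)\big].$$

We average this over $u=0,\ldots,U-1$. For each $s$,

$$\sum_{u=0}^{U-1}\big[\gamma(s,t_s+u)-\gamma(s,t_s+u+11)\big]=\sum_{j=0}^{10}\big[\gamma(s,t_s+j)-\gamma(s,t_s+U+j)\big]\le11\gamma(0,t_s).$$

Since $\sum_s\gamma(0,t_s)=J$, we find

$$H(n,0)\le\left(1+\frac{U-1}{2n}+\frac{11}n+\frac{11}U\right)J.$$

Take $U=\lceil\sqrt{22n}\rceil$. As $H(n,0)-J=h(X)-h(G)$, this proves (4). □

**Proof of Proposition 2.** We use two published results.

(a) For probability measures on a Euclidean space,

$$\mathrm{KL}(P\|Q)=\sup_f\{\mathrm E_Pf-\log\mathrm E_Qe^f\},$$

the supremum being over bounded continuous $f$. As a function of $P$, the divergence is weakly lower semicontinuous and has compact sublevel sets (Dupuis and Ellis, 1997, Lemma 1.4.3).

(b) Let $\Psi(M,f)$ be upper semicontinuous and concave in $M$ on a compact convex set, and lower semicontinuous and convex in $f$ on a convex set. Then $\inf_f\sup_M\Psi=\sup_M\inf_f\Psi$ (Sion, 1958).

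Write $\rho(\theta):=\mathrm R_N(q;\theta)$ and $\kappa':=1+\sqrt{22/n}+11/n<\kappa_n$. Consider a nonempty set $\Theta:=\{\theta:\rho(\theta)\le B\}$ with $B<\infty$. A weak limit of normal laws is normal, with convergent moments, and it cannot be degenerate if its divergence from $q$ is finite. By (a), $\Theta$ is therefore compact and $\rho$ is lower semicontinuous.

Let $\mathcal M$ be the set of joint laws of $(\theta,X)$ for which $\theta\in\Theta$ and (1) holds given $\theta$. It is characterized by

$$\mathrm E\,\psi\,(x_i-\mu)=0,\qquad \mathrm E\,\psi\,(a'(x_i-\mu))^2\le\mathrm E\,\psi\,a'\Sigma a,$$

for all $i$, all vectors $a$, and all bounded continuous nonnegative functions $\psi$ of $(\theta,x^{i-1})$. The set is convex, and it is tight because second moments are uniformly bounded. The equalities pass to weak limits by uniform integrability, and the inequalities by Fatou's lemma. Hence $\mathcal M$ is compact.

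Let $c$ be the product of $nk$ standard Cauchy densities. For bounded continuous $f$, define the density $q_f:=ce^f/\int ce^f$ and

$$\Psi(M,f):=\mathrm E_M\left[-\log q_f(X)-\frac n2\log\det(2\pi e\Sigma)-\kappa'\rho(\theta)\right].$$

This is convex in $f$ and continuous in the supremum norm. It is affine in $M$. It is also upper semicontinuous in $M$, because $-\log c$ is continuous and uniformly integrable over $\mathcal M$, while $\rho$ is bounded and lower semicontinuous on $\Theta$.

By (a), $\inf_f\mathrm E_M(-\log q_f)=h(X)$, including when $h(X)=-\infty$. Proposition 1 then gives

$$\inf_f\Psi(M,f)\le\kappa'\big(I(\theta;G)-\mathrm E_M\rho(\theta)\big)\le0.$$

The last step holds because $\mathrm E_M\rho-I(\theta;G)$ is the divergence of the unconditional law of $G$ from $q$. By (b), some $f$ satisfies $\Psi(M,f)\le\delta/2$ for all $M\in\mathcal M$. Taking $\theta$ nonrandom,

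$$\mathrm R(q_f;\mathbb P,\theta)\le\kappa'\rho(\theta)+\delta/2\qquad\text{whenever }\rho(\theta)\le B\text{ and }\mathbb P\in\mathcal P(\theta).\tag{15}$$

It remains to remove the bound $B$. Let $\omega_1:=e^{-\delta/2}$ and $\omega_j:=(1-\omega_1)2^{1-j}$ for $j\ge2$. These weights sum to one. Choose $N$ so large that

$$-\log\omega_j\le(\kappa_n-\kappa')(j-1)N\qquad(j\ge2).$$

Let $q_j$ satisfy (15) with $B=jN$, taking $q_j=c$ if the corresponding set is empty. Put $q^*:=\sum_j\omega_jq_j$.

If $\rho(\theta)$ is finite, let $j\ge1$ be the smallest index with $\rho(\theta)\le jN$. Since $q^*\ge\omega_jq_j$, the regret of $q^*$ is at most $\kappa'\rho(\theta)+\delta/2-\log\omega_j$. This is at most $\kappa_n\rho(\theta)+\delta$, both when $j=1$ and when $j\ge2$. If $\rho(\theta)$ is infinite, there is nothing to prove. □

**Proof of Proposition 3.** Fix $n$, let $\lambda>1$, and put $k:=\lceil e^{n\lambda/2}\rceil$. Let $\Theta$ consist of

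$$\theta_j:=(0,\;I_k+(\lambda-1)e_je_j')\qquad(j=1,\ldots,k),$$

where $e_j$ is the $j$-th unit vector. Write $\phi_0$ for the standard normal density on $\mathbb R^{nk}$, and take $q:=\frac12\phi_0+\frac1{2k}\sum_j\phi_{\theta_j}$. Then

$$\log\frac{\phi_{\theta_j}}q\le\log2+\min\left(\frac12\sum_ix_{ij}^2,\;\log k\right).$$

Under $\phi_{\theta_j}$, the sum of squares is $\lambda\chi_n^2$. Hence

$$\mathrm M_N(\Theta)\le\frac\lambda2\,\mathrm E\min(\chi_n^2,n)+2\log2.\tag{16}$$

Under $\mathbb P_j$, let all entries of $X$ be independent and standard normal, except that $x_{ij}=as_i+z_i$. Here $a:=\sqrt{\lambda-1}$, the $s_i$ are independent random signs, and the $z_i$ are independent standard normal variates. This is an i.i.d. law with moments $\theta_j$.

Let $\overline p$ be the average of the densities of $\mathbb P_1,\ldots,\mathbb P_k$. No density has a smaller average regret over these laws than $\overline p$, whose average regret is

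$$\frac n2(\lambda-1-\log\lambda)-\mathrm{KL}(\overline p\|\phi_0).$$

We have $\overline p/\phi_0=k^{-1}\sum_jZ_j$, where $Z_j:=\prod_ie^{-a^2/2}\cosh(ax_{ij})$. Under $\mathbb P_1$, each $Z_j$ with $j>1$ has mean one and is independent of $Z_1$. Also

$$Z_1\le\exp\Big(\frac{na^2}2+a\sum_i|z_i|\Big)\le k\exp\Big(a\sum_i|z_i|\Big).$$

By symmetry and Jensen's inequality given $Z_1$,

$$\mathrm{KL}(\overline p\|\phi_0)\le\mathrm E_{\mathbb P_1}\log(1+Z_1/k)\le\log2+n\sqrt\lambda.$$

Thus $\mathrm M(\Theta)\ge n\lambda/2-o(\lambda)$ as $\lambda\to\infty$. Comparison with (16) proves the first claim.

For the second, direct integration and Stirling's upper bound for the gamma function give

$$n-\mathrm E\min(\chi_n^2,n)=\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\ge ny\,e^{-1/(6n)},\qquad y:=(\pi n)^{-1/2}.$$

Since $\log(1+y)\ge y/2\ge1/(6n)$, the right side is at least $ny/(1+y)$. Hence $\mathrm E\min(\chi_n^2,n)\le n/(1+y)$. □

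**Proof of Proposition 4.** Hadamard's inequality and the eigenvalue bounds give $0\le L_m\le k\log b$.

*Part 1.* Each of the first $r+2$ forecasts has loss at most $3bk/2$. Any later forecast uses $m+r+2$ observations for some $m\ge0$. Its eigenvectors $p_j$ come from a Wishart matrix with scale $\Sigma$ and $m$ degrees of freedom. Given these eigenvectors, the $j$-th variance estimate is distributed as $(p_j'\Sigma p_j)\chi_r^2/r$, independently of the estimated mean. By (3), the expected loss is

$$L_m+\frac k2\left[\frac{r+2}{r+1}\cdot\frac r{r-2}-1+\mathrm E\log\frac{\chi_r^2}r\right]\le L_m+\frac{3k}{2(r-2)}.$$

Averaging the joint density over the random bases cannot increase the regret, by Jensen's inequality. Summing,

$$\mathrm R_N(\widetilde q;\theta)\le A_n+\frac{3k}2\left(b(r+2)+\frac n{r-2}\right),$$

which has the required order.

*Part 2.* Apply Proposition 2 to $\widetilde q$ with $\delta=1$. Then use $A_n\le nk\log b$ and $\kappa_n-1\le16/\sqrt n$, enlarging $C_b$.

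*Part 3.* Fix $\mu$, and let $\Sigma=O\Lambda O'$ with $O$ uniform on the orthogonal group. Given $m$ normal observations, the conditional variance $V_m$ of another is the posterior mean of $\Sigma$. It is a function of $S:=\sum_{i\le m}(g_i-\mu)(g_i-\mu)'$, and $V_m(QSQ')=QV_m(S)Q'$ for every orthogonal $Q$.

Taking $Q=I_k-2p_jp_j'$ shows that $V_m$ is diagonal in every eigenbasis $(p_j)$ of $S$. Its diagonal entries are the conditional means of $p_j'\Sigma p_j$ given the data and the basis. Jensen's inequality yields

$$\tfrac12\mathrm E\log\det V_m-\tfrac12\log\det\Lambda\ge L_m.$$

The second inequality in (13), with $s=0$, now gives $\gamma(0,t)\ge L_{t+11}$. The average regret of any density is therefore at least

$$I(\theta;G)=\sum_{t=0}^{n-1}\gamma(0,t)\ge\sum_{t=0}^{n-1}L_{t+11}\ge A_n-11k\log b.$$

*Part 4.* Let $S$ be the Wishart matrix in (7), with eigenvector matrix $P$. Put $B:=P'\Lambda P$ and $\Delta:=B-\operatorname{dg}B$, where dg retains the diagonal. Expand $-\log\det$ about $\operatorname{dg}B$. The linear term in $\Delta$ vanishes, and all matrices between $B$ and $\operatorname{dg}B$ have eigenvalues at most $b$. Hence

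$$L_m\ge\mathrm E\|\Delta\|_F^2/(4b^2).$$

Let $K:=S\Lambda-\Lambda S$. Writing it in the basis $P$ shows that $\|K\|_F\le\|S\|_{\mathrm{op}}\|\Delta\|_F$. In the original basis,

$$\mathrm E\|K\|_F^2=m\sum_{i,j}\lambda_i\lambda_j(\lambda_i-\lambda_j)^2\ge2mk^2v/b^2.$$

We use two standard Gaussian estimates, with absolute constants $c,C>0$. Since $K$ is a polynomial of degree two in normal variates, hypercontractivity gives $(\mathrm E\|K\|_F)^2\ge c\,\mathrm E\|K\|_F^2$. The bound on the norm of a Gaussian matrix gives $\mathrm E\|S\|_{\mathrm{op}}^2\le Cb^2(m+k)^2$. By the Cauchy–Schwarz inequality,

$$L_m\ge\frac{c}{2Cb^6}\cdot\frac{v\,mk^2}{(m+k)^2}.$$

Summing over $m<n$ proves the claim. □

**Proof of Proposition 5.** *Part 1.* Let $\theta_i^0$ be the moments of the $i$-th forecast when all previous observations are zero. Let each observation be $\mathrm N(0,\Sigma/\epsilon)$ with probability $\epsilon$, and zero otherwise. Since $D\ge0$, the regret is at least $(1-\epsilon)^n\sum_iD(\theta,\theta_i^0)$.

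The function $D(\theta,\cdot)$ is convex in the natural parameters of the normal family. Define $\overline\theta$ by averaging the natural parameters of the $\theta_i^0$, and let $\epsilon\to0$.

*Part 2.* Let $\mu=0$ and $\sigma^2=2B$, with $B\sim\mathrm{Beta}(n/2,n/2)$. Let $q_n$ be the corresponding mixture of normal densities. By sufficiency, its average regret under normality is

$$h(\log B+\log\chi_n^2)-h(\log\chi_n^2),$$

with the two variates independent. As $n\to\infty$, the standard expansions of the gamma function and its logarithmic derivatives give

$$n\operatorname{var}(\log B)\to1,\qquad n\operatorname{var}(\log\chi_n^2)\to2,\qquad h(\log\chi_n^2)=\tfrac12\log(4\pi e/n)+o(1).$$

By the maximum-entropy bound, this average regret is at most $\frac12\log\frac32+o(1)$.

Now, given $\sigma^2$, let the $x_i$ be i.i.d. and symmetric, with $x_i^2/\sigma^2$ standard exponential. They have mean zero and variance $\sigma^2$. Unconditionally, $X'X$ is $2B$ times an independent gamma variate of shape $n$, so it is exactly $\chi_n^2$.

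A density depending only on $X'X$ therefore has the same average loss as it has under standard normal data, which is at least $\frac n2\log(2\pi e)$. Its average regret is at least $-\frac n2\mathrm E\log(2B)$, and this tends to $\frac14$. It follows that $\frac14\le\frac\kappa2\log\frac32$.

*Part 3.* The observations span at most $n$ dimensions. The likelihood is thus maximized by placing them in the eigenspace of $1+\tau$, which gives

$$\sup_{\theta\in\Theta}\phi_\theta(X)=(2\pi)^{-n^2}(1-\tau^2)^{-n^2/2}\exp\left(-\frac{\|X\|_F^2}{2(1+\tau)}\right).$$

The integral of this function is $((1+\tau)/(1-\tau))^{n^2/2}$. No density can keep the ratio $\sup_\theta\phi_\theta/q$ below this value everywhere, and the normalized function attains it. Finally, the constant forecast $\mathrm N(0,I_k)$ has regret $-\frac{n^2}2\log(1-\tau^2)$ under every $\phi_\theta$ with $\theta\in\Theta$. □

## References

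Abadir, K.M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *Journal of Econometrics*, 181, 165–180.

Barron, A.R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*. Oxford University Press, Oxford.

Dupuis, P. and Ellis, R.S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

Feder, M. and Polyanskiy, Y. (2021). Sequential prediction under log-loss and misspecification. *Conference on Learning Theory*. arXiv:2102.00050.

Grünwald, P.D. and Dawid, A.P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32, 1367–1433.

Grünwald, P.D. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. *Conference on Learning Theory*.

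Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 39–52.

Korada, S.B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57, 2440–2450.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics*, 44, 928–953.

Lamrani, L., Bongiorno, C. and Potters, M. (2025). Optimal data splitting for holdout cross-validation in large covariance matrix estimation. arXiv:2503.15186.

Lamrani, L., Collins, B. and Bouchaud, J.-P. (2025). Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus. arXiv:2509.13923.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151, 233–264.

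Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics*, 40, 1024–1060.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385–403.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23. arXiv:1912.10784.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM–SIAM Symposium on Discrete Algorithms*.

Rioul, O. (2017). Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory*, 63, 3595–3599.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 470–472.

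Shtarkov, Y.M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 175–186.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

Takeuchi, J. and Barron, A.R. (1998). Robustly minimax codes for universal data compression. *Symposium on Information Theory and its Applications*.

Topsøe, F. (1979). Information-theoretical optimization techniques. *Kybernetika*, 15, 8–27.

Vituri, S. and Feder, M. (2026). Misspecified universal learning. arXiv:2605.10282.
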